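# Condensation in the multi-constraint continuous knapsack problem with non-Gaussian loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spherical relaxation of the random knapsack problem with $N$ items of equal utility and $K=\alpha N$ constraints, and ask whether Gaussian loads may stand in for non-negative ones. The loads are independent, identically distributed and sub-Gaussian. We prove that the optimal profit is, to order $\sqrt N$, the best among a family of Gaussian problems in which finitely many items take a finite share of the norm. For $\alpha\le\alpha_*\approx5.64$ every distribution gives the replica symmetric profit. This threshold is sharp: at each larger $\alpha$, sufficiently sparse non-negative loads give strictly more than Gaussian loads of the same variance. For a fixed distribution, Gaussian behaviour continues some way beyond $\alpha_*$, and condensation can only set in discontinuously. For non-negative loads, when $\alpha\to\infty$ after $N\to\infty$, one item takes a fraction $1-(1+o(1))/\log\alpha$ of the squared norm. In this limit we determine the number of constraints that can be met at a given profit up to a factor $1+o(1)$.

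## 1. Introduction

Inoue [1] applied Gardner's method [2] to a continuous version of the knapsack problem of Korutcheva, Opper and López [3]. There are $N$ items of equal utility, and item $j$ uses an amount $a_{kj}$ of the $k$th resource. Each of the $K=\lfloor\alpha N\rfloor$ resources has capacity $N/4$. A packing is a vector $s\in\{-1,1\}^N$, and the relaxation keeps only its length:

$$
M_{\rm opt}=\max\Big\{M=\frac1{\sqrt N}\sum_j s_j\ \Big|\ \sum_js_j^2=N,\quad \sum_ja_{kj}\frac{1+s_j}2\le\frac N4,\ k=1,\dots,K\Big\}. \tag{1}
$$

The number of items packed is $N/2+M\sqrt N/2$. We write

$$a_{kj}=\tfrac12+\sigma\xi_{kj},$$

and assume throughout that the $\xi_{kj}$ are independent copies of a sub-Gaussian variable $\xi$ with mean zero and variance one.

A load is a weight or a volume, so it cannot be negative. In [1] the loads are Gaussian and $\sigma$ is taken small, so that negative loads are rare. We ask whether this describes the problem with loads that really are non-negative.

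There is a simple reason for doubt. Put $x=s/\sqrt N$, $d=(1,\dots,1)/\sqrt N$ and $\Xi=(\xi_{kj})$. The constraints read

$$\Xi(d+x)\le -M/(2\sigma) \tag{2}$$

entry by entry. The term $\Xi d$ is a nearly Gaussian random threshold. If $x$ is spread over many items, $\Xi x$ adds a second Gaussian term. If $x$ sits on one item with the right sign, $\Xi x$ is at most

$$\ell=\min\{\operatorname{ess\,sup}\xi,\ \operatorname{ess\,sup}(-\xi)\}.$$

Non-negative loads have $\ell\le1/(2\sigma)$. It may therefore pay to spend most of the norm on one item. We call this *condensation*.

The statistical mechanics of the discrete problem was developed in [3, 4, 5]. For the spherical perceptron with Gaussian patterns, Gardner's formula is a theorem at non-negative margin [6, 7]. Negative margins are studied in [8, 9]. The recent preprints [10] give a variational formula for the free energy, and jamming laws that persist for a slightly perturbed Gaussian distribution.

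The closest general result is that of Montanari and Saeed [11]. They prove that minima of such random problems are universal *provided* that there is a delocalized minimizer, and they give an example with $\pm1$ data in which universality fails. Keeping a localized part exactly and making the rest Gaussian is also a known idea [12, 13, 14], and localization is known to spoil the universality of some matrix norms [15]. These works do not say when a solution of (1) localizes, how it begins to do so, or what it gains.

In this paper we address these three questions. Section 2 reduces every load distribution to Gaussian problems (Theorem 1) and shows that arbitrarily small condensates are never optimal (Theorem 2). Neither proof needs replica symmetry. Section 3 finds the exact threshold for universality (Theorem 3) and solves the limit of many constraints when $\ell<\infty$ (Theorem 4).

## 2. Reduction to Gaussian problems

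Below, $Z$ and $Z'$ are independent standard Gaussian variables, $H(u)=\mathbb P(Z>u)$, and $G$ is a standard Gaussian $K\times N$ matrix. We write $|\cdot|$ for the Euclidean norm, $\|z\|=|z|/\sqrt N$ for $z\in\mathbb R^K$, and $W_2$ for the quadratic Wasserstein distance.

Unless stated otherwise, $N\to\infty$ at fixed $\alpha$, random $o(1)$ terms tend to zero in probability, and "whp" means with probability tending to one. Constants may depend on the load distribution and on $\alpha$. Those denoted by $C$, $c$, $\Gamma$ and $L$ are uniform for $\alpha$ in compact subsets of $(0,\infty)$.

A *profile* is a finite list $w=(w_1,\dots,w_n)$ with $|w|\le1$. The empty list is written $0$. Put

$$r_w=\sqrt{1-|w|^2},\qquad B_w=Z+\sum_iw_i\xi_i .$$

For a random variable $B$, let $\mathbf B$ be a vector of $K$ independent copies of $B$, independent of $G$. Define

$$M_N(w)=-2\sigma\ \operatorname{median}\Big[\min_{|y|=r_w}\max_k(\mathbf B_w+Gy)_k\Big].$$

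**Theorem 1.**

(i) $M_{\rm opt}=\sup_wM_N(w)+o(1)$.

(ii) For Gaussian loads, $M_{\rm opt}=M_N(0)+o(1)$. Hence Gaussian loads are asymptotically the least favourable ones of given variance.

(iii) Let $\eta_N\to0$. The feasible points with $\max_j|s_j|\le\eta_N\sqrt N$, which include all discrete packings if $\eta_N\ge N^{-1/2}$, have $M\le M_N(0)+o(1)$.

**Theorem 2.** There is $\delta>0$, uniform for $\alpha$ in compact subsets of $(0,\infty)$, such that for every $\epsilon>0$, whp no optimal solution has an entry with

$$\epsilon\le|s_j|/\sqrt N\le\delta .$$

### 2.1. The residual violation

For $0\le r\le1$ and $\mathbb EB^4<\infty$, consider

$$\mathcal E_N(B,r,t)=\min_{|y|=r}\|(\mathbf B+Gy-t)_+\| .$$

Given $\mathbf B$, this is an $N^{-1/2}$-Lipschitz function of $G$, so it is concentrated. Its conditional mean is symmetric in the entries of $\mathbf B$, and hence is a $W_2$-Lipschitz function of their empirical law. That mean is also Lipschitz in $r$ and $t$. Laws with a given bound on the fourth moment form a $W_2$-compact set, on which empirical laws converge uniformly in probability.

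By the Arzelà–Ascoli theorem, every subsequence therefore has a further one along which $\mathcal E_N$ converges in probability to a deterministic limit $\mathcal E$. The convergence is uniform for bounded $t$ and $\mathbb EB^4$, and

$$|\mathcal E(B,r,t)-\mathcal E(B',r',t')|\le\sqrt\alpha\,\big(W_2(B,B')+|t-t'|\big)+(1+\sqrt\alpha)|r-r'| . \tag{3}$$

It suffices to prove our theorems along each such subsequence, so we fix one.

By rotation invariance, a minimizer $y$ can be chosen uniformly distributed on its sphere. Its entries are then $o(1)$. In particular, adding or deleting a bounded number of columns of $G$ does not change the limit.

We abbreviate $\mathcal E(w,t)=\mathcal E(B_w,r_w,t)$ and set

$$\mathcal E_*(t)=\inf_w\mathcal E(w,t),\qquad T=\inf\{t:\mathcal E_*(t)=0\}.$$

The first lemma adapts Stojnic's argument [7] to random thresholds.

**Lemma 1.** Let $B=Z+S$, with $S$ sub-Gaussian and independent of $Z$, and put

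$$\psi(r)=\sqrt{\alpha\,\mathbb E(B+rZ'-t)_+^2}-r .$$

(a) $\mathcal E(B,r,t)\ge\psi(r)$.

(b) If $\psi(r)=0$ and $\alpha\,\mathbb P(B+rZ'>t)\le1$, then $\psi>0$ on $[0,r)$ and $\mathcal E(B,r,t)=0$.

*Proof.* We use Gordon's theorem in the form of [16, Theorem 3]. For compact sets of $y$ and $\lambda$, a continuous function $\varphi$, and independent standard Gaussian vectors $g,g'$, let

$$P=\min_y\max_\lambda\,[\lambda\cdot Gy+\varphi],\qquad P'=\min_y\max_\lambda\,[\,|y|\,g\cdot\lambda+|\lambda|\,g'\cdot y+\varphi].$$

Then $\mathbb P(P<c)\le2\mathbb P(P'\le c)$. If the sets are convex and $\varphi$ is convex–concave, then also $\mathbb P(P>c)\le2\mathbb P(P'\ge c)$.

Take $\lambda\ge0$, $|\lambda|\le N^{-1/2}$ and $\varphi=\lambda\cdot(\mathbf B-t)$. On the sphere $|y|=\rho$,

$$P'=\big(\|(\mathbf B+\rho g-t)_+\|-\rho|g'|/\sqrt N\big)_+\to\psi(\rho)_+ .$$

This proves (a). It also shows that the minimal violation over the ball $|y|\le\rho_0$ tends to $\min_{\rho\le\rho_0}\psi(\rho)_+$.

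The function $\psi$ is convex by the triangle inequality in $L^2$. It is strictly convex, because the variables $(B+\rho Z'-t)_+$ for different $\rho$ are not proportional. At a zero of $\psi$, Gaussian integration by parts gives

$$\psi'(r)=\alpha\,\mathbb P(B+rZ'>t)-1 . \tag{4}$$

Under the assumptions of (b) we thus have $\psi>0$ on $[0,r)$. The minimal violation tends to zero on the ball of radius $r$, but on no smaller ball. So the minimizers on that ball have length tending to $r$, and rescaling them proves (b). ∎

Write $\psi_0(r;t)$ for $\psi$ with $B=Z$. Jensen's inequality gives

$$\mathcal E(w,t)\ge\psi_0(r_w;t). \tag{5}$$

In particular $T\ge-1/\sqrt\alpha$.

### 2.2. Removing a small violation

We need to turn an approximate solution into an exact one, at a cost linear in the violation and without leaving the sphere.

**Lemma 2.** Let $A$ be a linear map from a Euclidean space to $\mathbb R^K$, and let $h\in\mathbb R^K$. Suppose that

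$$\sqrt N|\lambda|\le\Gamma\big(|\lambda|_1+|A^{\sf T}\lambda|\big)\ \text{ for all }\lambda,\qquad \|(|h|-L)_+\|\le\frac1{4\Gamma}, \tag{6}$$

where $|h|$ is taken entrywise. If $|x|=1$ and $\|(h+Ax-t)_+\|\le\epsilon\le1/(2\Gamma)$, then some unit vector $x'$ satisfies

$$h+Ax'\le t+30\,\Gamma(|t|+1+L)\,\epsilon .$$

*Proof.* Put $v=(h+Ax-t)_+$. By the minimax theorem and (6),

$$\min_{|u|\le\Gamma\epsilon}\max_k(v+Au)_k=\max_{\lambda\ge0,\ |\lambda|_1=1}\big(\lambda\cdot v-\Gamma\epsilon|A^{\sf T}\lambda|\big)\le\Gamma\epsilon .$$

For a minimizing $u$, put $\rho=1/|x+u|$ and $x_1=\rho(x+u)$. Then $|\rho-1|\le2\Gamma\epsilon$, and

$$h+Ax_1\le\rho(t+\Gamma\epsilon)+(1-\rho)h\le t_1+2\Gamma\epsilon\,(|h|-L)_+,$$

where $t_1=t+2\Gamma\epsilon(|t|+1+L)$. The violation of $x_1$ at level $t_1$ is therefore at most $\epsilon/2$.

Repeat this step with $\epsilon/2,\epsilon/4,\dots$. The quantity $|t|+1+L$ grows in total by a factor at most $\mathrm e^{4\Gamma\epsilon}\le\mathrm e^2$. So the level rises by at most $4\mathrm e^2\Gamma(|t|+1+L)\epsilon$, and any limit point of the unit vectors serves as $x'$. ∎

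The first condition in (6) is an inequality of Kashin's type [17]. We check it for our matrices. Whp $\|\Xi\|_{\rm op}\le C\sqrt N$, and $|\Xi^{\sf T}\lambda|\ge\frac12\sqrt N|\lambda|$ for every $\lambda$ with at most $cN$ non-zero entries [18, Theorems 4.4.5 and 10.5.11]. Split a general $\lambda$ into its $\lfloor cN\rfloor$ largest entries and a remainder. The remainder has length at most $|\lambda|_1/\sqrt{\lfloor cN\rfloor}$, so

$$\sqrt N|\lambda|\le2|\Xi^{\sf T}\lambda|+C|\lambda|_1 .$$

Now let $h=\Xi d$. Its entries are independent and uniformly sub-Gaussian, so $\|(|h|-L)_+\|$ is whp as small as we please for a large fixed $L$. Moreover

$$|d\cdot\Xi^{\sf T}\lambda|=|h\cdot\lambda|\le L|\lambda|_1+\sqrt N|\lambda|\,\|(|h|-L)_+\| .$$

Thus (6) holds whp for $h=\Xi d$ and the restriction $A$ of $\Xi$ to $d^\perp$. It likewise holds for $h=\mathbf B_w$ and $A=r_wG$, with constants uniform over profiles with $r_w$ bounded away from zero.

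### 2.3. Replacing the spread-out part

The next proof uses the polynomial approximation method of [11]; see also [19]. We include it because we need tail bounds strong enough for a union bound over the condensed items.

**Lemma 3.** Given $\epsilon>0$ and $C_0$, there is $\eta_0>0$ with the following property. Let $N'\le N$, and let $\mathcal Y\subset\mathbb R^{N'}$ be a non-empty compact set on which $|y|\le2$ and $|y|_\infty\le\eta_0$. Let $B$ have sub-Gaussian norm at most $C_0$. For a $K\times N'$ matrix $A$ independent of $\mathbf B$, put

$$F(A)=\min_{y\in\mathcal Y}\|(\mathbf B+Ay)_+\|^2 .$$

Then there is a number $m$ such that, for every $p$,

$$\mathbb P(|F(A)-m|>\epsilon)\le C_pN^{-p}.$$

This holds with the same $m$ whether the entries of $A$ are independent copies of $\xi$ or of $Z$. The constants $C_p$ do not depend on $\mathcal Y$.

*Proof.* Choose an $\epsilon'$-net $\mathcal Y'\subset\mathcal Y$ with at most $(5/\epsilon')^N$ points, and set

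$$\Phi(A)=-\frac1{\beta N}\log\sum_{y\in\mathcal Y'}\exp\Big(-\beta\sum_k(B_k+A_k\cdot y)_+^2\Big).$$

Outside an event of exponentially small probability, $|F-\Phi|\le C\epsilon'+\beta^{-1}\log(5/\epsilon')$. Fix $\epsilon'$ and then $\beta$ so that this is below $\epsilon/3$.

Adding row $k$ changes $\beta N\Phi$ by $D=-\log X$, where

$$X=\big\langle\exp\big(-\beta(B_k+A_k\cdot y)_+^2\big)\big\rangle$$

and the brackets denote the Gibbs average defined by the other rows. Jensen's inequality gives $0\le D\le\beta\langle(B_k+A_k\cdot y)^2\rangle$. Hence every moment of $D$ is bounded, uniformly in the other rows. Burkholder's inequality for the row-by-row martingale then bounds the $L^p$ norm of $\Phi-\mathbb E\Phi$ by $C_pN^{-1/2}$.

It remains to compare the two means, which we do by replacing one row at a time. Since $\mathbb ED^2$ is bounded, we can truncate the logarithm and apply Weierstrass's theorem on $[0,1]$. This approximates $\mathbb ED$, to any prescribed accuracy, by $\mathbb EQ(X)$ with a fixed polynomial $Q$.

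The moment $\mathbb EX^n$ is a Gibbs average of expectations of a bounded Lipschitz function of $(A_k\cdot y^1,\dots,A_k\cdot y^n)$. We have $\sum_j\max_a|y_j^a|^3\le4n\eta_0$. By Lindeberg's replacement argument, the two kinds of row therefore give moments whose difference tends to zero with $\eta_0$, uniformly in the other rows. Summing over the rows makes the two means of $\Phi$ differ by less than $\epsilon/3$. Take $m$ to be the Gaussian mean. ∎

Let $\Sigma$ be the unit sphere of $d^\perp$, and put $\mathcal V_t(x)=\|(\Xi(d+x)-t)_+\|$. Let $x^\eta$ be the profile formed by the entries of $x$ of modulus greater than $\eta$.

**Lemma 4.** Fix $t$ and $\epsilon>0$.

(a) For each profile $w$, whp some $x\in\Sigma$ has $\mathcal V_t(x)\le\mathcal E(w,t)+\epsilon$.

(b) For each sufficiently small $\eta$, whp every $x\in\Sigma$ has $\mathcal V_t(x)\ge\mathcal E(x^\eta,t)-\epsilon$.

*Proof.* For a set $I$ of $n$ items, let primes denote restriction to the complement of $I$. If $x_I=w$, then

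$$\Xi(d+x)=\Xi_Iw+\Xi'(d'+x')+\Xi_Id_I .$$

The last term has norm $\|\cdot\|$ at most $C\sqrt{n/N}$. If $\Xi'$ is replaced by a Gaussian matrix $G'$, then $G'd'$ is independent of the restriction of $G'$ to $d'^\perp$. The minimal violation over $x'\perp d'$ with $|x'|=r_w$ then converges to $\mathcal E(w,t)$.

For (a), fix $I$ and apply Lemma 3 with $\mathbf B=\Xi_Iw-t$ and

$$\mathcal Y=\{d'+x':\ x'\perp d',\ |x'|=r_w,\ |x'|_\infty\le\eta_0/2\}.$$

For $G'$, the last restriction is whp harmless, since a minimizer can be chosen uniformly distributed. We obtain a unit vector $(w,x')$ with the required violation. It lies within $O(N^{-1/2})$ of $\Sigma$.

For (b), take $\eta\le\eta_0/2$ and let $I$ be the set of entries of $x$ of modulus greater than $\eta$. Then $n\le\eta^{-2}$. Choose $\tilde w$ from a fixed finite set so that $(\tilde w,r_{\tilde w})$ is within $\epsilon'$ of $(w,r_w)$. Apply Lemma 3 with $\mathbf B=\Xi_I\tilde w-t$ and

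$$\mathcal Y=\{d'+x':\ |x'|\le1,\ \big||x'|-r_{\tilde w}\big|\le\epsilon',\ |d'\cdot x'|\le\epsilon',\ |x'|_\infty\le\eta\}.$$

The Gaussian minimal violation on this set is at least $\mathcal E(\tilde w,t)-C\epsilon'-o(1)$. There are only $O(N^{\eta^{-2}})$ choices of $(I,\tilde w)$, so the tail bound in Lemma 3 covers all of them at once. Equation (3) lets us return from $\tilde w$ to $w$. ∎

### 2.4. The optimal profit

*Proof of Theorem 1.* Let $T_N=\min_{x\in\Sigma}\max_k(\Xi(d+x))_k$. If $t<T$, then $\mathcal E_*(t)>0$, and Lemma 4(b) gives $T_N>t$ whp. If $\mathcal E_*(t)<\epsilon\le\epsilon_0:=1/(2\Gamma)$, then Lemmas 4(a) and 2 give $T_N\le t+C(1+|t|)\epsilon$ whp. Together these imply the deterministic inequality

$$T\le t+C(1+|t|)\,\mathcal E_*(t)\qquad\text{whenever }\mathcal E_*(t)<\epsilon_0 . \tag{7}$$

A fixed $y$ gives $\mathcal E(0,t)^2\le\alpha\,\mathbb E(\sqrt2Z-t)_+^2$, which is small for large $t$. So $T$ is finite, and bounded locally uniformly in $\alpha$. By continuity $\mathcal E_*(T)=0$, and the two bounds above give $T_N\to T$.

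To pass from $\Sigma$ to (1), write a unit vector as

$$x=\sqrt{1-M^2/N}\,x_0+Md/\sqrt N,\qquad x_0\in\Sigma .$$

For bounded $M$, whp every entry of $\Xi(x-x_0)$ is $O(\sqrt{\log N/N})$. Choosing $M=-2\sigma(T+\epsilon)$ and an optimal $x_0$ gives a feasible point of (2). Conversely, averaging (2) over the rows shows that every feasible $M$ is at most $C$. Hence an optimal solution has bounded $M$, and it gives a point $x_0$ with $\Xi(d+x_0)\le-M_{\rm opt}/(2\sigma)+o(1)$. Therefore

$$M_{\rm opt}\to-2\sigma T . \tag{8}$$

Next we compare with $M_N(w)$. Suppose that $M_N(w^N)\ge-2\sigma t$ for infinitely many $N$. Then $\mathcal E_N(B_{w^N},r_{w^N},t)$ vanishes with probability at least $1/2$. Uniform convergence gives $\mathcal E_*(t)=0$, so $t\ge T$.

Conversely, choose $w$ with $\mathcal E(w,T)<\epsilon$. By (5), $r_w$ stays bounded away from zero as $\epsilon\to0$. Lemma 2 with $A=r_wG$ gives $M_N(w)\ge-2\sigma T-C\epsilon$ for large $N$. This proves (i).

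For Gaussian $\xi$, the problem with profile $w$ is a slice of the problem with profile $0$ and one more column. So $\mathcal E(w,t)\ge\mathcal E(0,t)$, and $T$ equals

$$T^G=\inf\{t:\mathcal E(0,t)=0\}.$$

The argument just given shows that $M_N(0)\to-2\sigma T^G$, which proves (ii). Finally, for a point as in (iii) with bounded $M$, the profile $x_0^\eta$ is empty for large $N$. Lemma 4(b) at any level $t<T^G$ proves (iii). ∎

### 2.5. Small condensates are never optimal

We compare two effects. Fixing a small part of $x$ in advance costs an amount of second order in its size. The non-Gaussian shape of its loads can gain only an amount of third order, because the random threshold $Z$ smooths it.

**Lemma 5.** Let $0\le u\le r\le1$ and $r_1=\sqrt{r^2-u^2}$, and let $Z'$ be independent of $B$. Then

$$\mathcal E\big(B,r,\ t-(r-r_1)/\sqrt\alpha\big)\le\mathcal E(B+uZ',r_1,t).$$

*Proof.* Give $G$ an extra column, with coordinate vector $v$. The right side is the limiting minimum on the slice $|y|=r$, $y\cdot v=u$.

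Write $G=G_0+\mathbf 1\bar g^{\sf T}$, where $\bar g$ is the mean row. Then $G_0$ is independent of $\bar g$, and its law is invariant under rotations of $y$. Also $|\bar g|^2\to1/\alpha$ and $\bar g\cdot v\to0$.

For $\theta\ge0$, let $G^\theta=G_0+\mathbf 1(\bar g-\theta v)^{\sf T}$. On the slice, $G^\theta y=Gy-\theta u$. So the minimum for $G^\theta$ over the whole sphere, at level $t-\theta u$, is at most the slice minimum for $G$ at level $t$.

The law of the whole-sphere minimum depends on the mean row only through its length. We may therefore replace $\bar g-\theta v$ by the multiple of $\bar g$ that has the same length. The resulting matrix changes each entry of $Gy$ by at most $r(\sqrt{\alpha^{-1}+\theta^2}-\alpha^{-1/2})+o(1)$. Thus

$$\mathcal E\Big(B,r,\ t-\theta u+r\sqrt{\alpha^{-1}+\theta^2}-r\alpha^{-1/2}\Big)\le\mathcal E(B+uZ',r_1,t).$$

The infimum of $r\sqrt{\alpha^{-1}+\theta^2}-\theta u$ over $\theta\ge0$ is $r_1/\sqrt\alpha$. ∎

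The next estimate is a case of the smoothing bounds of Chen and Niles-Weed [20].

**Lemma 6.** If $\max_i|w_i|\le c$, then $W_2(B_w,\ Z+|w|Z')\le C\sum_i|w_i|^3$.

*Proof.* Adding the same independent variable to both arguments does not increase $W_2$. By replacing the $\xi_i$ one at a time, we may thus assume that $w$ has one entry.

Put $\rho=w/\sqrt{1+w^2}$. By Mehler's formula, $\rho\xi+\sqrt{1-\rho^2}Z$ has density

$$\sum_n\rho^n\,\mathbb E[\mathrm{He}_n(\xi)]\,\mathrm{He}_n/n!$$

relative to the standard Gaussian measure, where $\mathrm{He}_n$ are the Hermite polynomials. The terms $n=1,2$ vanish. From $\mathrm{He}_n(x)=\mathbb E(x+\mathrm iZ)^n$ and sub-Gaussianity we get $\mathbb E\,\mathrm{He}_n(\xi)^2\le C^{2n}n!$. For small $\rho$, the $\chi^2$ divergence is therefore at most $C\rho^6$. Talagrand's inequality [21] gives $W_2^2\le2\,\mathrm{KL}\le2\chi^2$, and rescaling completes the proof. ∎

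*Proof of Theorem 2.* Split a profile as $w=(w',w'')$, where $w''$ contains the entries of modulus less than $\delta_1$. Put $u=|w''|$. Since $r_{w'}-r_w\ge u^2/2$, Lemmas 5 and 6 and (3) give

$$\mathcal E\Big(w',\,T-\frac{u^2}{2\sqrt\alpha}\Big)\le\mathcal E(B_{w'}+uZ',r_w,T)\le\mathcal E(w,T)+C\delta_1u^2 . \tag{9}$$

Suppose that $\mathcal E(w,T)<\epsilon_0/2$ and that $\delta_1$ is small. Then (7) applies at the level $T-u^2/(2\sqrt\alpha)$ and yields

$$\frac{u^2}{2\sqrt\alpha}\le C\big(\mathcal E(w,T)+\delta_1u^2\big).$$

Fix $\delta_1$ so small that the last term can be absorbed on the left. This choice is locally uniform in $\alpha$ and independent of the subsequence. Together with (9) we get

$$u^2+\mathcal E(w',T)\le C\,\mathcal E(w,T). \tag{10}$$

The profiles with all entries of modulus at least $\delta_1$ form a finite union of compact sets, on which $\mathcal E(\cdot,T)$ is continuous. Let $\mathcal P^*$ be the set of those with $\mathcal E(w,T)=0$. It is non-empty, by (10) and $\mathcal E_*(T)=0$.

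For an optimal solution, the associated point $x_0\in\Sigma$ has $\mathcal V_T(x_0)=o(1)$. By Lemma 4(b), $\mathcal E(x_0^\eta,T)$ is whp as small as we please when $\eta$ is small. Now (10) and compactness give the following statement.

> (∗) For each $\epsilon>0$, whp every optimal $s/\sqrt N$ is within $\epsilon$, in the maximum norm, of a vector whose non-zero entries form a profile in $\mathcal P^*$.

The theorem follows with $\delta=\delta_1/2$. ∎

## 3. Three ranges of $\alpha$

We call the optimum *spread out* if $\max_j|s_j|/\sqrt N\to0$ for all optimal solutions. We call it *condensed* if whp all optimal solutions have $\max_j|s_j|/\sqrt N>\delta$. By (∗), it is spread out if $\mathcal P^*=\{0\}$ along every subsequence, and condensed if $0\notin\mathcal P^*$ along every subsequence.

Define $t_{RS}(\alpha)$ by

$$\alpha\,\mathbb E(\sqrt2Z-t_{RS})_+^2=1 .$$

The replica symmetric profit, obtained from equation (19) of [1] as $q\to1$, is $-2\sigma t_{RS}$. By (5), $T^G\ge t_{RS}$ for every $\alpha$. Let $t_B(\alpha)$ be the least $t$ for which $\psi_0(r;t)\le0$ for some $r\in[0,1]$.

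With $u=t_{RS}/\sqrt2$ we have

$$\alpha\,\mathbb P(\sqrt2Z>t_{RS})=\frac1{2\,\mathbb E[(Z-u)^2\mid Z>u]} .$$

The conditional density of $Z-u$ is proportional to $\mathrm e^{-uz-z^2/2}$ on $z>0$. So this quantity increases strictly with $\alpha$, from $0$ to $\infty$. It equals one at $\alpha_*=1/H(u_*)$, where

$$(1+2u_*^2)H(u_*)=\sqrt{2/\pi}\;u_*\mathrm e^{-u_*^2/2}.$$

Numerically, $u_*\approx0.925$ and $\alpha_*\approx5.64$.

**Theorem 3.**

(i) If $\alpha\le\alpha_*$, then $M_{\rm opt}\to-2\sigma t_{RS}$ and the optimum is spread out.

(ii) For each load distribution there is $\alpha_1>\alpha_*$ such that, for $\alpha<\alpha_1$, the optimum is spread out and $M_{\rm opt}=M_N(0)+o(1)$.

(iii) If $\alpha>\alpha_*$, then $t_B<t_{RS}$ and

$$-2\sigma(t_B+\ell)-o(1)\le M_{\rm opt}\le-2\sigma t_B+o(1).$$

If moreover $\ell<t_{RS}-t_B$, the optimum is condensed and

$$M_{\rm opt}\ge M_N(0)+2\sigma(t_{RS}-t_B-\ell)-o(1).$$

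A load that equals $1/(2q)$ with probability $q\le1/2$, and zero otherwise, has $\ell=\sqrt{q/(1-q)}$. At each $\alpha>\alpha_*$, the last assertion therefore applies for small $q$. Thus $\alpha_*$ is exactly the point up to which the profit is the same for all distributions of given variance.

### 3.1. Replica symmetric range

*Proof of Theorem 3(i).* For $\alpha\le\alpha_*$, Lemma 1(b) applies with $B=Z$, $r=1$ and $t=t_{RS}$. It gives $\mathcal E(0,t_{RS})=0$, and $\psi_0(r;t_{RS})>0$ for $r<1$. The function $\psi_0$ is strictly decreasing in $t$. Hence (5) gives $T=t_{RS}$ and $\mathcal P^*=\{0\}$. ∎

For Gaussian loads, [1] reports an instability near $\alpha=0.85$ and a one-step correction to the optimal profit beyond it. Theorem 3(i) shows that there is no such correction for $\alpha\le\alpha_*$.

### 3.2. Onset of condensation

*Proof of Theorem 3(ii).* Let $t_*=t_{RS}(\alpha_*)$, and take $\alpha\in[\alpha_*,\alpha_*+1]$. Use a minimizer for the first $\lfloor\alpha_*N\rfloor$ rows of the Gaussian problem. The remaining rows are independent of it, so

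$$\mathcal E(0,t_*)^2\le(\alpha-\alpha_*)\,\mathbb E(\sqrt2Z-t_*)_+^2 .$$

For $\alpha$ close to $\alpha_*$, inequality (7) now gives $T\le t_*+C\sqrt{\alpha-\alpha_*}$.

A non-empty profile in $\mathcal P^*$ would satisfy $r_w^2\le1-\delta_1^2$ and, by (5), $\psi_0(r_w;T)\le0$. But at $\alpha=\alpha_*$, the function $\psi_0(\cdot\,;t_*)$ has a positive minimum on this range of $r$. Since $\delta_1$ is uniform in $\alpha$, continuity excludes such a profile for $\alpha$ close to $\alpha_*$. Hence $\mathcal P^*=\{0\}$ and $T=T^G$. ∎

*Proof of Theorem 3(iii).* For $\alpha>\alpha_*$, equation (4) gives $\psi_0'(1;t_{RS})>0$. So $\psi_0(r;t_{RS})<0$ for some $r<1$, and $t_B<t_{RS}$.

At $t=t_B$, the minimum of $\psi_0$ on $[0,1]$ is zero, while $\psi_0$ is positive at both ends. The minimum is therefore attained at an interior point $r$, where $\psi_0'=0$. By (4) and Lemma 1(b), $\mathcal E(Z,r,t_B)=0$.

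If $\ell<\infty$, choose the sign of $w=\pm\sqrt{1-r^2}$ so that $w\xi\le\ell$. Then $B_w\le Z+\ell$, so $\mathcal E(w,t_B+\ell)=0$ and $T\le t_B+\ell$. The bound $T\ge t_B$ follows from (5).

If $\ell<t_{RS}-t_B$, then $T<t_{RS}\le T^G$. Hence $0\notin\mathcal P^*$, and the last assertion follows from (8). ∎

### 3.3. Many constraints

Let

$$p(t)=\min\{\mathbb P(Z+\xi>t),\ \mathbb P(Z-\xi>t)\}.$$

This is the limiting fraction of constraints violated at level $t$ when the whole norm is put on one item, with the better sign.

**Theorem 4.** Suppose that $\ell<\infty$, as is the case for non-negative loads. For each $\epsilon>0$ and all sufficiently large fixed $\alpha$, whp

$$\Big|\alpha\,p\Big(-\frac{M_{\rm opt}}{2\sigma}\Big)-\frac1{\mathrm e}\Big|\le\epsilon,\qquad \Big|M_{\rm opt}+2\sigma\big(\sqrt{2\log\alpha}+\ell\big)\Big|\le\epsilon,$$

and every optimal solution satisfies

$$\Big|\Big(1-\max_j\frac{s_j^2}N\Big)\log\alpha-1\Big|\le\epsilon .$$

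*Proof.* Here all limits are taken as $\alpha\to\infty$ or $t\to\infty$, and constants do not depend on $\alpha$. For each $\alpha$ we allow any subsequence and any $w\in\mathcal P^*$. By (8) and (∗), it suffices to prove

$$\alpha p(T)\to1/\mathrm e,\qquad T=\sqrt{2\log\alpha}+\ell+o(1),\qquad 1-\max_iw_i^2\sim1/\log\alpha .$$

Note that $T\to\infty$ by (5).

*Tail estimates.* Let $\zeta$ be one of $\pm\xi$ with essential supremum $\ell$. Put

$$p_\zeta(t)=\mathbb P(Z+\zeta>t),\qquad f(t)=\mathbb E(Z+\zeta-t)_+^2 .$$

For every $c>0$, the function $p(t)$ lies between a positive multiple of $H(t-\ell+c)$ and $H(t-\ell)$. Hence

$$\log p(t)=-(t-\ell)^2/2+o(t). \tag{11}$$

The Gaussian hazard rate at $u\ge0$ lies in $[u,u+1]$. The mean of $\zeta$ under the increasing weight $H(t-\zeta)$ lies in $[0,\ell]$. So $-p_\zeta'/p_\zeta=t+O(1)$. From $f(t)=2\int_t^\infty(s-t)p_\zeta(s)\,ds$ we obtain

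$$f(t)\sim2p_\zeta(t)/t^2,\qquad -f'(t)/f(t)\sim t .$$

Both logarithmic derivatives are bounded on left half-lines. Thus, for $g=p_\zeta$ or $g=f$,

$$g(t-y/t)/g(t)\to\mathrm e^y \tag{12}$$

locally uniformly in $y$, and this ratio is at most $\mathrm e^{Cy_+}$ for large $t$.

*A one-item solution.* Fix $0<\theta<1$. Put $r^2=2\theta/t^2$ and $w=\pm\sqrt{1-r^2}$, with the sign chosen so that $w\xi=|w|\zeta$. In distribution,

$$B_w+rZ'=|w|\,(Z+\zeta+r'Z'),\qquad r'^2=2r^2/(1-r^2).$$

We have $t/|w|=t+(\theta+o(1))/t$ and $t^2r'^2/2\to2\theta$. By (12) and dominated convergence,

$$\mathbb E(B_w+rZ'-t)_+^2\sim\mathrm e^\theta f(t),\qquad\mathbb P(B_w+rZ'>t)\sim\mathrm e^\theta p_\zeta(t).$$

By continuity, for every large $\alpha$ there is a large $t$ with $\psi(r)=0$. This $t$ satisfies

$$\alpha p_\zeta(t)\to\theta\mathrm e^{-\theta},\qquad \alpha\,\mathbb P(B_w+rZ'>t)\to\theta<1 .$$

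Lemma 1(b) gives $T\le t$. The argument applies to each sign of $\xi$ whose essential supremum is $\ell$, and a sign with a larger essential supremum has an eventually larger tail. Letting $\theta\uparrow1$, we obtain

$$\liminf\alpha p(T)\ge1/\mathrm e . \tag{13}$$

*No other profile does better.* Let $w\in\mathcal P^*$, and write $t=T$, $r=r_w$ and $V=\sum_iw_i\xi_i+rZ'$. Lemma 1(a) and (13) give

$$\mathbb E(Z+V-t)_+^2\le r^2/\alpha\le(\mathrm e+o(1))\,r^2p(t). \tag{14}$$

Order the entries of $w$ by decreasing modulus, and pass to a subsequence of $\alpha$ along which each $w_i$ has a limit $\bar w_i$. By Lindeberg's theorem, $V$ converges in law to

$$\bar V=\sum_i\bar w_i\xi_i+\sqrt{1-|\bar w|^2}\,Z' .$$

If $\mathbb P(\bar V>\ell)>0$, the left side of (14) is eventually at least $c\,\mathbb E(Z+\ell+c-t)_+^2$ for some $c>0$. This contradicts $p(t)\le H(t-\ell)$.

So $\bar V\le\ell$, and in particular $|\bar w|=1$. The essential supremum of $\bar V$ is at least $\ell\sum_i|\bar w_i|$, and $\ell>0$. Therefore $|\bar w_1|=1$, and $\zeta=\bar w_1\xi_1$ has essential supremum $\ell$.

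Write $V=|w_1|\zeta+V'$. The variable $V'$ is centred and independent of $\zeta$. Its variance is $v^2=1-w_1^2\ge r^2$, with $v\to0$, and its fourth moment is at most $Cv^4$. Since $|w_1|\zeta\ge\zeta-\ell v^2$,

$$\mathbb E(Z+V-t)_+^2\ge\mathbb Ef(t+\ell v^2-V'). \tag{15}$$

The moment bounds and the Paley–Zygmund inequality give $\mathbb P(V'\ge cv)\ge c$. So the right side of (15) is at least $c\,\mathrm e^{c'tv}f(t)$ for some $c'>0$. The right side of (14) is at most $C(tv)^2f(t)$. It follows that $tv$ is bounded.

Pass to a further subsequence along which $t^2r^2/2\to\theta\ge0$ and $tV'$ converges in law to $\sqrt{2\theta}\,Z'+X$. Here $X$ is centred and independent of $Z'$, with variance $\lim t^2(v^2-r^2)$. By (12) and Fatou's lemma, the right side of (15), divided by $f(t)$, has lower limit at least $\mathrm e^\theta\,\mathbb E\mathrm e^X$. Comparison with (14) gives

$$\mathrm e^\theta\,\mathbb E\mathrm e^X\le\mathrm e\,\theta .$$

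But $\mathrm e^\theta\ge\mathrm e\theta$, with equality only at $\theta=1$. Also $\mathbb E\mathrm e^X\ge1$, with equality only if $X=0$. Hence $\theta=1$ and $X=0$, so $v^2\sim r^2\sim2/t^2$.

The first inequality in (14) now gives $\alpha p(t)\le\alpha p_\zeta(t)\le1/\mathrm e+o(1)$. Together with (13), this proves $\alpha p(T)\to1/\mathrm e$. Equation (11) then gives $T=\sqrt{2\log\alpha}+\ell+o(1)$, and so $v^2\sim1/\log\alpha$. ∎

For example, loads uniform on $[0,1]$ give, for large $\alpha$,

$$M_{\rm opt}=-\sqrt{\tfrac23\log\alpha}-1+o(1).$$

Since $t_{RS}\sim2\sqrt{\log\alpha}$, Gaussian loads of the same variance give at most $-(1+o(1))\sqrt{\tfrac43\log\alpha}$.

## 4. Summary and Discussion

For independent, identically distributed sub-Gaussian loads, the Gaussian model gives the correct optimal profit up to $\alpha_*\approx5.64$, and some way further for each fixed distribution. If the loads are non-negative, it is wrong for all large $\alpha$, however small $\sigma$ is. The optimal solution then puts almost its whole norm on one item. The change cannot be gradual, because by Theorem 2 the limiting values of $\max_j|s_j|/\sqrt N$ avoid an interval $(0,\delta)$.

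This matters for the use of (1) as a relaxation. By Theorem 1(iii), discrete packings cannot share the gain from condensation. For non-negative loads and large $\alpha$, their deficit $-M$ exceeds that of the relaxation by a factor of at least $\sqrt2-o(1)$. A bound $\max_j|s_j|=o(\sqrt N)$ on the variables removes the gain.

Several points remain open. We have not evaluated $M_N(w)$ in general, nor shown that it converges; the proofs avoid this by working along subsequences. For a fixed distribution we have not located the onset of condensation, nor shown that the transition occurs only once. Our results concern the optimal profit, and it would be interesting to know how condensation changes the Gardner volume and the zero entropy line of [1].
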